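\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RRR{\mathcal{R}}
\def\NNN{\mathcal{N}}
\def\eeff{\epsilon_{\mathrm{block}}}
\def\ind{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Query--Regret Frontier of Unknown Erasure Channels with Empirical Erasure Rate Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $T$ uses of a binary erasure channel whose erasure probability $\delta$ is an unknown point of a compact subinterval of $(0,1)$. The transmitter learns the empirical erasure rate at $q$ times fixed in advance. Its regret is measured against a single-block oracle with the same average block error rate, which tends to a fixed $\epsilon\in(0,1)$. Under a step-function approximation, Balasundaram and Jagannathan obtained regret $O(T^{2/3})$ with one query and $O(\sqrt T)$ with $O(\log T)$ queries. We show, without that approximation, that one query suffices for $O(\sqrt T)$. More precisely, for every fixed $q\ge1$ the optimal regret is $(\kappa_q(\epsilon)+o(1))\sqrt{\delta(1-\delta)T}$, where $\kappa_q$ is given by a finite-dimensional formula. Their conjectured $\Omega(\sqrt T)$ lower bound for one query is true for $\epsilon$ below a threshold $\epsilon^*\in[0.94,0.98]$ and false above it. For $q\to\infty$ with $q=o(T)$, the optimal regret is negative, of order $\sqrt{qT}$, and we find its constant. These strategies spend part of the error budget on the first block. If every block must meet an error target $\epsilon<1/2$ separately, and $1\le q=o(\sqrt T)$, the minimax regret is $\Theta(T^{1/(2-2^{-q})})$, again with an exact constant for fixed $q$.
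\end{abstract}

\section{Introduction}
\label{sec:intro}

Finite blocklength information theory \cite{ppv} tells a transmitter how far below capacity to operate when the channel is known. Balasundaram and Jagannathan \cite{bj} asked what is lost when it is not. In their model, a binary erasure channel with unknown erasure probability $\delta$ is used $T$ times. The horizon is cut into blocks, and between blocks the transmitter may ask for the fraction of bits erased so far. The \emph{regret} is the shortfall in correctly decoded bits relative to an oracle that knows $\delta$ and sends one block at the same average block error rate.

Treating the block error probability as a step function of the rate, they showed that one query gives regret $O(T^{2/3})$ and that $O(\log T)$ queries give $O(\sqrt T)$. They conjectured that regret $\Omega(\sqrt T)$ is unavoidable with one query, and left open how the best regret depends on the number $q$ of queries.

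We answer these questions using the true error probabilities of codes. Throughout, $\delta$ lies in a known compact subinterval of $(0,1)$, the query times are fixed in advance, and the average block error tends to a fixed $\epsilon\in(0,1)$ uniformly in $\delta$. Our results are as follows.
\begin{enumerate}
\item \emph{One query achieves $O(\sqrt T)$.} For each fixed $q\ge1$, regret $(\kappa_q(\epsilon)+o(1))\sqrt{\delta(1-\delta)T}$ is achievable at every $\delta$, and the constant cannot be improved on average over any interval of values of $\delta$ (Theorem~\ref{thm:main}).
\item \emph{The conjecture has a threshold.} It holds for $\epsilon<\epsilon^*$ and fails for $\epsilon>\epsilon^*$, where $0.94\le\epsilon^*\le0.98$ (Theorem~\ref{thm:threshold}).
\item \emph{More queries beat the oracle.} If $q\to\infty$ and $q=o(T)$, the optimal regret is $-(\gamma(\epsilon)+o(1))\sqrt{\delta(1-\delta)qT}$ with an explicit $\gamma(\epsilon)>0$ (Theorem~\ref{thm:many}).
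\item \emph{Protecting every block changes the exponent.} Suppose each block must have error at most $\epsilon<1/2$, and $1\le q=o(\sqrt T)$. The minimax regret is then $\Theta(T^{1/(2-2^{-q})})$, so $\log_2\log_2T-O(1)$ queries are necessary and sufficient for $O(\sqrt T)$. For fixed $q$ we find the leading constant (Theorem~\ref{thm:blockwise}).
\end{enumerate}

The first result rests on a feature of the regret in \cite{bj}: a lost block counts as an error, and the oracle is handicapped by the same amount of error. A long first block can therefore be paid for out of the error budget. The fourth result shows what happens when this is forbidden. We also show that if decoding may wait until time $T$, which is outside the block model, then one query gives regret $O(\sqrt T)$ with no block given up (Theorem~\ref{thm:repair}).

\noindent\textbf{Related Work.} The model, and the rule of backing off from the estimated capacity, come from \cite{bj}. Choosing a rate from channel samples under a reliability constraint is also studied in \cite{atp,lzp}, and variable-length feedback codes for unknown channels in \cite{yt}. Spending an error budget on purpose is familiar from variable-length coding \cite{ppvfb}. The exponent $1/(2-2^{-q})$, the recursion behind it and the doubly exponential grids that attain it are known for batched bandits \cite{cds,prcs,ghrz}. We borrow that grid structure for Theorem~\ref{thm:blockwise}. The bandit lower bounds do not apply directly, since here a block can contribute negative regret. Our single-block converse follows the Bayesian route to local asymptotic minimax bounds \cite{vdv}. Theorem~\ref{thm:repair} uses systematic bits followed by random parity checks, as in \cite{yw}.

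\noindent\textbf{Organization of the Paper.} Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:strategies} presents the strategies together with their converses, and Section~\ref{sec:conclusions} lists open problems. The proofs are in the Appendices.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

\subsection{Notation}

Write $p=1-\delta$ and $\sigma=\sigma(p)=\sqrt{p(1-p)}$. We assume $p\in I=[p_-,p_+]$ with $0<p_-<p_+<1$. The letter $J$ denotes a closed subinterval of $I$ of positive length. Positive constants $c,K$ may change from line to line and depend only on $I$, $J$ and $\epsilon$. Asymptotic estimates are uniform in $p\in I$.

Let $\varphi$, $\Phi$ and $Q=1-\Phi$ be the standard normal density, distribution function and tail. For $\beta\in[0,1]$ define
\begin{equation}
G_\beta(\Phi(z))=z\Phi(z)+\beta\varphi(z),\qquad G_\beta(0)=0,\qquad G_\beta(1)=+\infty,
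\end{equation}
and put $g=G_0$. The derivative of $G_\beta$ at $\Phi(z)$ is $(1-\beta)z+\Phi(z)/\varphi(z)$. It increases with $z$, since $\Phi(z)/\varphi(z)=\int_0^\infty e^{zt-t^2/2}dt$. Thus $G_\beta$ is convex and lower semicontinuous on $[0,1]$, and $G_1$ is increasing and positive on $(0,1)$. The function $g$ is negative on $(0,1/2)$, with minimum $-\max_{x}xQ(x)=-0.1699\ldots$. As in \cite{bj}, we write $f(\epsilon)=G_1(1-\epsilon)$.

\subsection{Preliminaries on Finite Blocklength BEC}

A code of length $n$ carrying $k\in[0,n]$ bits has $\lceil2^k\rceil$ codewords and is decoded by maximum likelihood. Let $\pi_p(n,k)$ be one minus its maximal error probability. Let $S\sim\mathrm{Bin}(n,p)$ count the unerased bits. The following variant of \cite[Theorems 37 and 38]{ppv} provides codes that do not depend on $p$.

\begin{lemma}
\label{lem:codes}
For all $n$ and $k$ there is a code, not depending on $p$, such that for all $p$
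\begin{equation}
\label{eq:code}
|\pi_p(n,k)-\PP(S\ge k)|\le5\,\EE\,2^{-|S-k|/2}.
\end{equation}
The best code for a given $p$ also satisfies \eqref{eq:code}. Moreover, let $y=(np-k)/(\sigma\sqrt n)$, and let $\Psi$ be either $\PP(S\ge k)$ or $\Phi(y)$. Then \eqref{eq:code} implies, for $p\in I$,
\begin{equation}
\label{eq:approx}
|\pi_p(n,k)-\Psi|\le K/\sqrt n,\qquad |np-k|\,|\pi_p(n,k)-\Psi|\le K.
\end{equation}
\end{lemma}

We use only \eqref{eq:code}, so our results hold whether $\pi_p$ refers to these codes or to the best ones. Let $r^*(T,\epsilon)$ be the largest rate achievable at length $T$ and error $\epsilon$. From \eqref{eq:approx} we recover the expansion \cite[Theorem 53]{ppv},
\begin{equation}
\label{eq:oracle}
Tr^*(T,\epsilon)=Tp-\sigma\sqrt T\,Q^{-1}(\epsilon)+O(1),
\end{equation}
uniformly for $\epsilon$ in compact subsets of $(0,1)$.

\subsection{Problem Formulation}

A \emph{$q$-query strategy} fixes $M\le q+1$ block lengths $T_1,\dots,T_M\ge1$ with sum $T$. Put $C_i=T_1+\dots+T_i$ and $C_0=0$. After each block but the last, the transmitter is told the empirical erasure rate so far. The number $k_i\in[0,T_i]$ of bits in block $i$ is a deterministic function of the earlier replies. Our converses also allow $k_i$ to depend on the whole earlier erasure pattern.

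Block $i$ succeeds with probability $u_i=\EE\,\pi_p(T_i,k_i)$. Following \cite{bj}, the throughput, the average block error and the regret are
\begin{equation}
\NNN=\sum_{i}\EE[k_i\,\pi_p(T_i,k_i)],\qquad
\eeff=\sum_i\frac{T_i}{T}(1-u_i),\qquad
\RRR=Tr^*(T,\eeff)(1-\eeff)-\NNN .
\end{equation}
All three are functions of $p$.

\subsection{Choice of Error Criterion}

A target error must be specified, since sending everything at rate one makes both terms of $\RRR$ negligible.

\begin{definition}
A sequence of strategies, one for each large $T$, \emph{operates at} $\epsilon\in(0,1)$ if $\eeff\to\epsilon$ uniformly on $I$. It is \emph{blockwise reliable} if, in addition, $u_i\ge1-\epsilon$ for every block $i$ and every $p\in I$.
\end{definition}

The first notion constrains only the average error of \cite{bj}. The second reflects the design of the strategies in that paper, which aim at the same error in each coded block.

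Define the \emph{loss} of block $i$ as $\ell_i=\EE[(T_ip-k_i)\pi_p(T_i,k_i)]$. Then $\NNN=Tp(1-\eeff)-\sum_i\ell_i$. By \eqref{eq:oracle}, any sequence operating at $\epsilon$ satisfies
\begin{equation}
\label{eq:decomp}
\RRR=\sum_{i}\ell_i-\sigma\sqrt T\,g(1-\epsilon)+o(\sqrt T).
\end{equation}

\section{Transmission Strategies and Analyses}
\label{sec:strategies}

\subsection{A Single Block}

Consider a block of length $n$ that follows $m$ channel uses, of which $X$ were unerased. Let $k$, $u$ and $\ell$ be its number of bits, success probability and loss. For $m\ge1$ put
\[
s=\sqrt{n(m+n)/m},\qquad \beta=n/(m+n),\qquad \hat p=X/m.
\]
Here $\sigma s$ is the standard deviation of $S-n\hat p$, and $\beta$ is the share of its variance due to estimation. The \emph{backoff rule} with parameter $z$ takes $k$ to be the point of $[0,n]$ nearest to $n\hat p-z\,\sigma(\hat p)\,s$.

\begin{lemma}
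\label{lem:ach}
As $\min(m,n)\to\infty$, the backoff rule satisfies $u=\Phi(z)+o(1)$ and $\ell=\sigma s\,(G_\beta(\Phi(z))+o(1))$, uniformly for $p\in I$ and bounded $z$.
\end{lemma}

A rule tuned to one value of $p$ can do better at that value, so the converse concerns averages. Write
\[
\bar u=\frac1{|J|}\int_Ju\,dp,\qquad
\bar\ell=\frac1{|J|}\int_J\frac{\ell}{\sigma}\,dp,\qquad
\bar\RRR=\frac1{|J|}\int_J\frac{\RRR}{\sigma}\,dp .
\]

\begin{lemma}
\label{lem:conv}
Let $k$ be any function of the first $m$ erasure indicators.
\begin{enumerate}
\item[(a)] For all $m\ge0$ and $n\ge1$, $\ \bar\ell\ge c\,\bar u^2n/\sqrt{m+1}-K\sqrt{m+1}$.
\item[(b)] If $m,n\to\infty$, $\beta\to\beta_0$ and $\bar u\to u_0$, then $\liminf\bar\ell/s\ge G_{\beta_0}(u_0)$.
\end{enumerate}
\end{lemma}

\subsection{Probe-then-Transmit}

The strategy sends a first block of length about $t_1T$ at rate one, and uses the backoff rule afterwards. The first block is almost certainly lost. It adds $t_1$ to $\eeff$ and nothing to the loss, and it reveals $p$ to within $O(T^{-1/2})$.

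For example, take one query, $t_1=\epsilon/2$ and $\Phi(z)=(1-\epsilon)/(1-\epsilon/2)$. Then $s=O(\sqrt T)$, so Lemma~\ref{lem:ach} and \eqref{eq:decomp} give $\eeff\to\epsilon$ and $\RRR=O(\sqrt T)$.

To optimize the design, define
\begin{equation}
\label{eq:kappa}
\kappa_q(\epsilon)=\inf\ \sum_{i=2}^{M}\sqrt{\frac{t_i\tau_i}{\tau_{i-1}}}\;G_{t_i/\tau_i}(v_i)\;-\;g(1-\epsilon),\qquad \tau_i=t_1+\dots+t_i .
\end{equation}
The infimum is over $2\le M\le q+1$, positive $t_1,\dots,t_M$ with $\tau_M=1$, and $v_2,\dots,v_M\in[0,1)$ with $\sum_{i\ge2}t_iv_i=1-\epsilon$. It is finite, because $G_\beta\ge(1-\beta)g$ makes each summand at least $-0.17\sqrt{t_i}$.

\begin{theorem}
\label{thm:main}
Fix $q\ge1$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Some sequence of $q$-query strategies operating at $\epsilon$ has, uniformly on $I$,
\[
\RRR=(\kappa_q(\epsilon)+o(1))\sqrt{\delta(1-\delta)T}.
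\]
\item[(b)] Every sequence of $q$-query strategies operating at $\epsilon$ has $\liminf\bar\RRR/\sqrt T\ge\kappa_q(\epsilon)$ for every $J$.
\end{enumerate}
Furthermore, $\kappa_q(\epsilon)\to-\infty$ as $q\to\infty$.
\end{theorem}

Thus no strategy is asymptotically better than Probe-then-Transmit throughout any interval of channels. The single-query conjecture now reduces to the sign of $\kappa_1$.

\begin{theorem}
\label{thm:threshold}
There is an $\epsilon^*\in[0.94,0.98]$ such that $\kappa_1(\epsilon)>0$ for $\epsilon<\epsilon^*$ and $\kappa_1(\epsilon)<0$ for $\epsilon>\epsilon^*$. Hence every single-query sequence operating at $\epsilon<\epsilon^*$ has $\sup_I\RRR=\Omega(\sqrt T)$. For $\epsilon>\epsilon^*$, some such sequence has negative regret on all of $I$ for large $T$.
\end{theorem}

\subsection{Short Windows}

Negative regret is possible because the oracle sends a single block. A block of length $n$ sent slightly above capacity has a negative loss of order $\sqrt n$, and $q$ such blocks together gain order $\sqrt{qT}$. The strategy of this subsection follows the probe with two stretches, each cut into nearly equal windows.

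Let $H(u)=\min\{g(u),0\}^2$, and let $\hat H$ be the least concave majorant of $H$ on $[0,1]$. Put $\gamma(\epsilon)=\hat H(1-\epsilon)^{1/2}$, which is positive.

\begin{theorem}
\label{thm:many}
Fix $\epsilon\in(0,1)$, and let $q\to\infty$ with $q=o(T)$. Some sequence of $q$-query strategies operating at $\epsilon$ has, uniformly on $I$,
\[
\RRR=-(\gamma(\epsilon)+o(1))\sqrt{\delta(1-\delta)\,qT}.
\]
Every such sequence has $\RRR\ge-(\gamma(\epsilon)+o(1))\sqrt{\delta(1-\delta)\,qT}$ uniformly on $I$. For $\epsilon\le1/2$, $\gamma(\epsilon)=\gamma_0\sqrt\epsilon$, where $\gamma_0=\max_{x>0}xQ(x)/\sqrt{\Phi(x)}\approx0.195$.
\end{theorem}

\subsection{Doubly Exponential Windowing}

A blockwise reliable strategy must send its first block at a rate that is safe for the worst channel in $I$. That block has to be short, and the later blocks can grow only as fast as the estimate of $p$ improves. Let
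\[
a_q=\frac1{2-2^{-q}},\qquad w_i=\frac{2^{i-1}}{2^{q+1}-1}\quad(1\le i\le q+1).
\]

\begin{theorem}
\label{thm:blockwise}
Fix $\epsilon\in(0,1/2)$, and consider blockwise reliable sequences of $q$-query strategies operating at $\epsilon$.
\begin{enumerate}
\item[(a)] Let $1\le q=q(T)=o(\sqrt T)$. For large $T$, every sequence has $\sup_I\RRR\ge cT^{a_q}$, and some sequence has $\sup_I\RRR\le KT^{a_q}$. The constants do not depend on $q$.
\item[(b)] For fixed $q\ge1$, every sequence has $\liminf T^{-a_q}\sup_I\RRR\ge\Lambda_q$, and some sequence attains this limit, where
\[
\Lambda_q=\Big(\prod_{i=1}^{q+1}w_i^{-w_i}\Big)\max_{p\in I}\;(p-p_-)^{w_1}\big(\sigma(p)f(\epsilon)\big)^{1-w_1}.
\]
\end{enumerate}
\end{theorem}

In this class the $T^{2/3}$ rate of \cite{bj} is therefore optimal for one query, while two queries give $T^{4/7}$. Since $T^{a_q}=\sqrt T\cdot T^{1/(2^{q+2}-2)}$, regret $O(\sqrt T)$ is attainable exactly when $q\ge\log_2\log_2T-O(1)$.

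\subsection{Transmit-then-Repair}

The lower bound in Theorem~\ref{thm:blockwise} relies on each block being decoded by itself. Suppose instead that one message is decoded at time $T$, and that its length may depend on the reply. Let $\eeff$ be the probability that it is not recovered in full. Let $\NNN$ be the expectation of its length times the indicator of success, and define $\RRR$ as before. The probe can now carry uncoded bits, which the second phase repairs.

\begin{theorem}
\label{thm:repair}
With decoding deferred in this way, for every fixed $\epsilon\in(0,1)$ one query achieves $\eeff\to\epsilon$ and $\RRR=O(\sqrt T)$, uniformly on $I$.
\end{theorem}

\subsection{Comparison of Strategies}

The table summarizes the block model. The column for \cite{bj} gives upper bounds under the step-function approximation. The other two give the optimal worst-case order.

\begin{center}
\renewcommand{\arraystretch}{1.3}
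\begin{tabular}{c|c|c|c}
Queries & \cite{bj} & Average error $\epsilon$ & Blockwise error $\epsilon<1/2$\\ \hline
$1$ & $O(T^{2/3})$ & $\Theta(\sqrt T)$ for $\epsilon<\epsilon^*$ & $\Theta(T^{2/3})$\\
large constant $q$ & -- & $-\Theta(\sqrt T)$ & $\Theta(T^{1/(2-2^{-q})})$\\
$\lceil\log_2\log_2T\rceil$ & -- & $-\Theta(\sqrt{T\log\log T})$ & $\Theta(\sqrt T)$\\
$\Theta(\log T)$ & $O(\sqrt T)$ & $-\Theta(\sqrt{T\log T})$ & $\Theta(\sqrt T)$
\end{tabular}
\end{center}

\section{Conclusions}
\label{sec:conclusions}

For a fixed target error and query times chosen in advance, we found the leading coefficient of the regret for fixed $q$ and for growing $q=o(T)$. The single-query conjecture of \cite{bj} is settled at every error level except $\epsilon^*$. The value of a query depends strongly on whether reliability is required on average or in every block.

Our converses do not cover query times chosen adaptively, an error target that vanishes with $T$, or deferred decoding. The blockwise problem with $\epsilon\ge1/2$, and the extension to other channels, are also left open.

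\appendices

\section{Proof of Lemma~\ref{lem:codes}}
\label{app:codes}

Let $d=\lceil k\rceil$, and draw a uniform $d\times n$ binary matrix. Any $j$ given columns have rank less than $d$ with probability at most $2^{d-j}$, by a union bound over nonzero combinations of rows. Let $f_j$ be the fraction of $j$-sets of columns with rank less than $d$. Then
\[
\EE\sum_{j\ge d}2^{(j-d)/2}f_j\le\frac1{1-2^{-1/2}}<3.42 .
\]
So some matrix has $f_j\le5\cdot2^{-(j-k)/2}$ for all $j\ge d$. If its rows are dependent, enlarge the row space to dimension $d$; this increases no $f_j$. Take any $\lceil2^k\rceil$ words of the row space. Decoding is correct whenever the unerased columns have rank $d$, and given $S=j$ they form a uniform $j$-set. This gives the lower bound on $\pi_p$ in \eqref{eq:code}, and hence the same bound for the best code.

For the upper bound, fix an erasure pattern with $j$ unerased bits. There are only $2^j$ possible outputs, so the success probability of any code, averaged over codewords, is at most $\min(1,2^{j-k})$. This proves \eqref{eq:code}.

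We next use the nonuniform Berry--Esseen theorem \cite{nagaev}. For i.i.d.\ variables with mean $0$, variance $1$ and third absolute moment $\mu_3$, the distribution function of the normalized sum of $n$ of them is within $K_0\mu_3n^{-1/2}(1+|y|)^{-3}$ of $\Phi(y)$, where $K_0$ is absolute. Hence
\[
|\PP(S\ge k)-\Phi(y)|\le Kn^{-1/2}(1+|y|)^{-3},
\]
so the two choices of $\Psi$ agree within the tolerances in \eqref{eq:approx}. Considering the jump at $k=j$ gives
\begin{equation}
\label{eq:pmf}
\PP(S=j)\le K/\sqrt n,\qquad |j-np|\,\PP(S=j)\le K .
\end{equation}
Now \eqref{eq:approx} follows from \eqref{eq:code}, \eqref{eq:pmf}, the inequality $|np-k|\le|np-j|+|j-k|$, and the boundedness of $\sum_j(1+|j-k|)2^{-|j-k|/2}$. \hfill$\blacksquare$

We record a consequence that holds for every rule. With $V=\Phi(y)$, a random variable through $k$, \eqref{eq:approx} gives
\begin{equation}
\label{eq:known}
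|u-\EE V|\le K/\sqrt n,\qquad \big|\ell/\sigma-\sqrt n\,\EE g(V)\big|\le K .
\end{equation}
In particular $\ell\ge-K\sqrt n$.

\section{Proof of Lemmas~\ref{lem:ach} and~\ref{lem:conv}}

By \eqref{eq:approx}, replacing $\pi_p(n,k)$ by $\PP(S\ge k\mid k)$ changes $u$ by at most $K/\sqrt n$ and $\ell$ by at most $K$. We make this replacement. For $m\ge1$ set
\[
D=\frac{np-k}{\sigma s},\qquad B=\frac{S-np}{\sigma s},
\]
so that $u=\PP(D+B\ge0)$ and $\ell/(\sigma s)=\EE[D\,\ind\{D+B\ge0\}]$. Note that $n^2/(ms^2)=\beta$ and $n/s^2=1-\beta$.

Let $A_0\sim N(0,\beta_0)$ and $B_0\sim N(0,1-\beta_0)$ be independent. Their sum is standard normal, and $\EE[A_0\mid A_0+B_0]=\beta_0(A_0+B_0)$. Therefore
\begin{equation}
\label{eq:gauss}
\PP(z+A_0+B_0\ge0)=\Phi(z),\qquad
\EE[(z+A_0)\ind\{z+A_0+B_0\ge0\}]=G_{\beta_0}(\Phi(z)).
\end{equation}

\subsection{Lemma~\ref{lem:ach}}

By compactness it suffices to treat sequences along which $p$, $z$ and $\beta$ converge. Call the last two limits $z$ and $\beta_0$. Since $s/n\to0$, the projection onto $[0,n]$ is inactive with probability tending to one. The central limit theorem gives $(D,B)\Rightarrow(z+A_0,B_0)$. The projection only moves $k$ towards $np$, so $|np-k|\le n|\hat p-p|+|z|s$, and $\EE D^2$ is bounded. The expectations thus converge to those in \eqref{eq:gauss}. \hfill$\blacksquare$

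\subsection{Lemma~\ref{lem:conv}(a)}

For fixed $k$ and $\lambda\ge0$, Hoeffding's inequality $\PP_p(S\ge np+y)\le e^{-2y^2/n}$, valid for $y\ge0$, gives
\[
\int_0^1(k+\lambda-np)^+\,\PP_p(S\ge k)\,dp
\le\frac1n\Big(\frac{\lambda^2}2+\int_0^\infty(y+\lambda)e^{-2y^2/n}dy\Big)
\le\frac{\lambda^2}n+\frac12 .
\]
Given $X$, the law of $k$ does not depend on $p$. Also $\sum_{x}\max_{p\in I}\PP_p(X=x)\le K\sqrt{m+1}$, by \eqref{eq:pmf} for $m\ge1$ and trivially for $m=0$. Since $\sigma\le1$,
\[
\ell/\sigma-\lambda u\ge-\sigma^{-1}\EE[(k+\lambda-np)^+\ind\{S\ge k\}].
\]
Condition on $X$ and integrate over $J$ to obtain
\[
\bar\ell\ge\lambda\bar u-K\sqrt{m+1}\,(\lambda^2/n+1).
\]
Undoing the replacement of $\pi_p$ costs at most $K(1+\lambda/\sqrt n)$, which the last term absorbs. Now take $\lambda=\bar un/(2K\sqrt{m+1})$. \hfill$\blacksquare$

\subsection{Lemma~\ref{lem:conv}(b)}

Fix $\lambda\in\mathbb R$, and put
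\[
F=(D-\lambda)\ind\{D+B\ge0\},\qquad \psi(\lambda)=\inf_{v\in[0,1]}\{G_{\beta_0}(v)-\lambda v\}.
\]
Make $p$ uniform on $[0,1]$. Then $X$ is uniform on $\{0,\dots,m\}$, and given the first $m$ erasure indicators, $p$ has the $\mathrm{Beta}(X+1,m-X+1)$ law. Hence
\[
\int_J\EE_pF\,dp\ge\int_0^1W(\xi)\,d\xi,\qquad
W(\xi)=\inf_{k}\EE\big[F\,\ind\{p\in J\}\,\big|\,X=\lfloor(m+1)\xi\rfloor\big],
\]
where the infimum is over constants $k\in[0,n]$.

We have $F\ge-|B|-|\lambda|$ and $\EE[B^2\mid p,X]\le1$. So the negative parts of $F$ are uniformly integrable, and by the Cauchy--Schwarz inequality
\[
W(\xi)\ge-(1+|\lambda|)\,\PP\big(p\in J\,\big|\,X=\lfloor(m+1)\xi\rfloor\big)^{1/2}.
\]
Thus $W$ is bounded below, and $\liminf W(\xi)\ge0$ for $\xi\notin J$.

Now let $\xi$ be interior to $J$, and condition on $X=\lfloor(m+1)\xi\rfloor$. Choose $k$ within $o(1)$ of the infimum. Pass to a subsequence along which $W(\xi)$ tends to its lower limit and
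\[
(n\hat p-k)/(\sigma(\xi)s)\to z\in[-\infty,\infty].
\]
The normal limit of the Beta law gives $\sqrt m\,(p-\hat p)/\sigma(\xi)\Rightarrow N(0,1)$. Given $p$, the central limit theorem for $S$ holds uniformly on $J$. So for finite $z$ we get $(D,B)\Rightarrow(z+A_0,B_0)$. For $z=-\infty$ we get $F\to0$ in probability, and for $z=+\infty$ we get $F\to\infty$ in probability. In each case, uniform integrability of the negative parts and \eqref{eq:gauss} yield
\[
\liminf W(\xi)\ge G_{\beta_0}(\Phi(z))-\lambda\Phi(z)\ge\psi(\lambda).
\]
Fatou's lemma in $\xi$ now gives $\liminf\bar\ell/s\ge\lambda u_0+\psi(\lambda)$. Because $G_{\beta_0}$ is convex and lower semicontinuous, the supremum of the right side over $\lambda$ is $G_{\beta_0}(u_0)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}

\emph{Achievability.} Fix a feasible point of \eqref{eq:kappa}, and take $T_i=t_iT+O(1)$. Send block $1$, and every block with $v_i=0$, at rate one. By \eqref{eq:code}, these blocks have exponentially small success probability and loss. In the other blocks use the backoff rule with $z=\Phi^{-1}(v_i)$. For block $i\ge2$,
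\begin{equation}
\label{eq:limits}
\beta\to t_i/\tau_i,\qquad s/\sqrt T\to\sqrt{t_i\tau_i/\tau_{i-1}} .
\end{equation}
By Lemma~\ref{lem:ach}, $\eeff\to1-\sum_{i\ge2}t_iv_i=\epsilon$. By \eqref{eq:decomp}, $\RRR/(\sigma\sqrt T)$ tends uniformly to the objective in \eqref{eq:kappa}. Letting the feasible point move along a minimizing sequence slowly enough with $T$ proves (a).

\emph{Converse.} Assume the lower limit in (b) is less than $+\infty$. Pass to a subsequence that attains it, along which $M$ is constant, $T_i/T\to t_i$ and $\bar u_i\to v_i$. Then $\sum_it_iv_i=1-\epsilon$. By \eqref{eq:known}, $\bar\ell_i\ge-K\sqrt{T_i}$ for every $i$. Together with \eqref{eq:decomp}, this shows that each $\bar\ell_i/\sqrt T$ is bounded above. There are three kinds of blocks.
\begin{itemize}
\item If $t_i=0$, then $\bar\ell_i\ge-o(\sqrt T)$.
\item The first block $j$ with $t_j>0$ has $m=o(T)$. Lemma~\ref{lem:conv}(a) gives $\bar\ell_j\ge-o(\sqrt T)$. It also forces $v_j=0$, since otherwise $\bar\ell_j/\sqrt T\to\infty$.
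\item Each later block with $t_i>0$ satisfies \eqref{eq:limits}. Lemma~\ref{lem:conv}(b) gives
\[
\liminf\bar\ell_i/\sqrt T\ge\sqrt{t_i\tau_i/\tau_{i-1}}\,G_{t_i/\tau_i}(v_i),
\]
and in particular $v_i<1$.
\end{itemize}
Since $1-\epsilon>0$, there is a block of the third kind. Deleting the blocks of the first kind therefore leaves a feasible point of \eqref{eq:kappa}. Summing the bounds and using \eqref{eq:decomp} proves (b).

\emph{Large $q$.} Take $t_1=\epsilon/2$. Follow it by $q-1$ blocks with $t_i=\epsilon/(2(q-1))$ and $v_i=(1-\epsilon)/4$. End with a block having $t_{q+1}=1-\epsilon$ and $v_{q+1}=1-\epsilon/8$. This point is feasible, and the middle blocks have $t_i/\tau_i\le1/q$. Its objective is
\[
\sqrt{(q-1)\epsilon/2}\,\big(g((1-\epsilon)/4)+o(1)\big)+O(1),
\]
which tends to $-\infty$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:threshold}}

Put $v=1-\epsilon$ and $\beta=t_2$. Then
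\[
\kappa_1(\epsilon)=\min_{v<\beta<1}\sqrt{\frac{\beta}{1-\beta}}\,G_\beta(v/\beta)-g(v).
\]
The minimum is attained, because the objective is continuous and tends to $+\infty$ at both ends. If $v\ge1/2$, the square root exceeds one and $G_\beta(v/\beta)>g(v)\ge0$. So $\kappa_1>0$ in this case.

Let $v<1/2$. Write $v=Q(y)$ and $v/\beta=Q(x)$, so that $y>0$ and $x<y$, and let $h=\varphi/Q$. The objective equals $v\,[\,y-(x-\beta h(x))/\sqrt{\beta(1-\beta)}\,]$. Thus $\kappa_1\le0$ exactly when some $\beta$ satisfies
\begin{equation}
\label{eq:sign}
x-\beta h(x)\ge y\sqrt{\beta(1-\beta)},
\end{equation}
and $\kappa_1<0$ exactly when the inequality can be made strict. Note that \eqref{eq:sign} forces $x>0$.

\emph{Existence of the threshold.} Suppose \eqref{eq:sign} holds. Keep $\beta$ fixed and decrease $v$, so that $x$ and $y$ increase. Since $h$ is increasing,
\[
\frac{d\ln x}{d\ln(1/v)}=\frac1{xh(x)}>\frac1{yh(y)}=\frac{d\ln y}{d\ln(1/v)},
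\]
so $x/y$ strictly increases. Also $x/h(x)=\int_0^\infty e^{-t-t^2/(2x^2)}dt$ is increasing in $x$ and less than one. Hence $(x/y)(1-\beta h(x)/x)$ strictly increases, and \eqref{eq:sign} becomes strict. So $\epsilon^*=\inf\{\epsilon:\kappa_1(\epsilon)\le0\}$ has the stated sign properties.

\emph{Upper bound.} For $\epsilon=0.98$ and $\beta=0.2$ we have $x=1.281\ldots$, $h(x)<1.76$ and $y=2.053\ldots$. The left side of \eqref{eq:sign} exceeds $0.92$, and the right side is below $0.83$. So $\epsilon^*\le0.98$.

\emph{Lower bound.} Suppose \eqref{eq:sign} holds. From $h(x)>x$ we get $(1-\beta)x^2>\beta y^2$, so $\beta<x^2/(x^2+y^2)\le x/(2y)$. Therefore
\[
yQ(y)=y\beta Q(x)<xQ(x)/2<0.085 .
\]
Moreover $\beta=Q(y)/Q(x)>2Q(y)$, so $y>x>\beta h(0)>1.59\,Q(y)$. This forces $y>0.4$. The function $yQ(y)$ is log-concave and exceeds $0.087$ at both $0.4$ and $1.6$. Hence $y>1.6$, that is, $\epsilon>\Phi(1.6)>0.94$.

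The statements about regret now follow from Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:many}}

The last two terms of \eqref{eq:decomp} are $o(\sqrt{qT})$, so only $\sum_i\ell_i$ matters. Both $H$ and $\hat H$ are continuous on $[0,1]$.

\emph{Converse.} Apply \eqref{eq:known}, the Cauchy--Schwarz inequality and Jensen's inequality:
\[
\sum_i\frac{\ell_i}\sigma
\ge-\sum_i\sqrt{T_i\,\EE H(V_i)}-KM
\ge-\sqrt{MT\,\hat H\Big(\sum_i\frac{T_i}T\,\EE V_i\Big)}-KM .
\]
By \eqref{eq:known}, the argument of $\hat H$ is $1-\eeff+O(\sqrt{M/T})$, which tends to $1-\epsilon$. Since $M\le q+1=o(\sqrt{qT})$, the bound follows.

\emph{Achievability.} The value $\hat H(1-\epsilon)$ equals $\alpha_1H(v_1)+\alpha_2H(v_2)$ for some convex combination $\alpha_1v_1+\alpha_2v_2=1-\epsilon$. Fix $\eta>0$. Perturb these parameters so that $\alpha_j,v_j\in(0,1)$. Then choose positive $\mu_1,\mu_2$ with sum one, close to being proportional to $\alpha_jH(v_j)$, and a small $\theta>0$. This can be done so that
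\[
\Big|(1-\theta)\sum_j\alpha_jv_j-(1-\epsilon)\Big|<\eta,\qquad
\Big|\sum_j\sqrt{(1-\theta)\alpha_j\mu_j}\;g(v_j)+\gamma(\epsilon)\Big|<\eta .
\]
Indeed, if $g(v_j)>0$ then $H(v_j)=0$, and $\mu_j$ may be taken as small as we wish.

Send a first block of length $\lceil\theta T\rceil$ at rate one. Divide the rest into two stretches of lengths $(1-\theta)\alpha_jT+O(1)$. Cut stretch $j$ into $\lfloor\mu_jq\rfloor$ blocks whose lengths differ by at most one, and use the backoff rule with $z=\Phi^{-1}(v_j)$ in them. At most $q$ queries are needed.

Uniformly over these blocks, $m,n\to\infty$, $\beta\to0$ and $s/\sqrt n\to1$. By Lemma~\ref{lem:ach}, the total loss in stretch $j$ is
\[
\sigma\sqrt{qT}\,\Big(\sqrt{(1-\theta)\alpha_j\mu_j}\;g(v_j)+o(1)\Big),
\]
and $1-\eeff\to(1-\theta)\sum_j\alpha_jv_j$. Let $\eta\to0$ slowly with $T$.

\emph{The case $\epsilon\le1/2$.} By the definition of $\gamma_0$, we have $H(u)\le\gamma_0^2(1-u)$ on $[0,1]$. Equality holds at $u=1$ and at some point below $1/2$. So $\hat H(u)=\gamma_0^2(1-u)$ on $[1/2,1]$. \hfill$\blacksquare$

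\section{Proof of Theorem~\ref{thm:blockwise}}

Put $v=1-\epsilon$. As $v>1/2$, both $g(v)$ and $g'(v)$ are positive. Apply \eqref{eq:known} and bound $g$ below by its tangent at $v$. Every block of a blockwise reliable strategy then satisfies
\begin{equation}
\label{eq:tangent}
\ell_i/\sigma\ge g(v)\sqrt{T_i}-K .
\end{equation}

\subsection{Lower bound in (a)}

Take $J=I$. We first show that $\bar\RRR\ge c\sqrt T$. With the constants of Lemma~\ref{lem:conv}(a), fix $\theta>0$ so small that $cv^2(1-\theta)/\sqrt{2\theta}-K\sqrt{2\theta}\ge g(v)+1$.

Suppose some block is longer than $(1-\theta)T$. It has $m+1\le2\theta T$, so its averaged loss is at least $(g(v)+1)\sqrt T$. By \eqref{eq:tangent}, the other blocks contribute at least $-Kq=-o(\sqrt T)$. Then \eqref{eq:decomp} gives $\bar\RRR\ge(1-o(1))\sqrt T$.

Otherwise $\sum_i\sqrt{T_i}\ge\sqrt{T/(1-\theta)}$. Then \eqref{eq:tangent} and \eqref{eq:decomp} give $\bar\RRR\ge\big(g(v)((1-\theta)^{-1/2}-1)-o(1)\big)\sqrt T$. In both cases $\bar\RRR\ge c\sqrt T$ for large $T$.

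Next, \eqref{eq:tangent} and \eqref{eq:decomp} show that $\bar\ell_i\le\bar\RRR+K\sqrt T\le K\bar\RRR$ for every $i$. Lemma~\ref{lem:conv}(a) then gives $T_i\le K\bar\RRR\sqrt{C_{i-1}+1}$. Since also $\sqrt{C_{i-1}+1}\le\sqrt T\le K\bar\RRR$, we obtain
\begin{equation}
\label{eq:rec}
C_i+1\le Y\sqrt{C_{i-1}+1}\quad(1\le i\le M),\qquad Y=K\bar\RRR\ge1 .
\end{equation}
By induction, $C_i+1\le Y^{2-2^{1-i}}$. At $i=M\le q+1$ this gives $Y\ge T^{a_q}$. Finally, $\sup_I\RRR\ge\bar\RRR\min_I\sigma$.

\subsection{Upper bound in (a)}

Both parts of the theorem use the following rates, on grids where $\min_iT_i\to\infty$ and $T_1=o(T)$. The first block has rate $p_--T_1^{-1/4}$. By \eqref{eq:approx}, $u_1\to1$, and so $\ell_1=T_1(p-p_-+o(1))$. The later blocks use the backoff rule with $z=Q^{-1}(\epsilon)+\eta_T$. Lemma~\ref{lem:ach} is uniform, so $\eta_T\downarrow0$ can be chosen slowly enough that $u_i\ge v$ for every block and every $p$. We also have $u_i\to v$ uniformly over $i\ge2$. The sequence therefore operates at $\epsilon$ and is blockwise reliable.

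Let $r=\min\{q,\lceil\log_2\log_2T\rceil\}$ and $b=T^{a_r-1/2}$. Then $b^{2^{r+1}-1}=\sqrt T$ and $b\sqrt T\le2T^{a_q}$. Use $r+1$ blocks, with
\[
C_{r+1-j}=\big\lceil4^{-j}\,b^{\,2-2^{j+1}}\,T\big\rceil,\qquad j=0,\dots,r .
\]
Then $T_1=\lceil4^{-r}b\sqrt T\rceil$ is $o(T)$ and at least $\sqrt T/(4\log_2^2T)$. Also $C_{i+1}\ge4(C_i-1)$, so all block lengths tend to infinity. Block $i=r+1-j\ge2$ has
\[
s\le C_i/\sqrt{C_{i-1}}\le2^{2-j}\,b\sqrt T .
\]
Lemma~\ref{lem:ach} gives $\ell_i\le Ks$. Summing the geometric series and adding $\ell_1\le T_1$ gives $\RRR\le Kb\sqrt T\le KT^{a_q}$.

\subsection{Part (b)}

Write $a=a_q=w_{q+1}$, $\Delta(p)=p-p_-$ and $Z(p)=\sigma(p)f(\epsilon)$. Let $p^*>p_-$ attain the maximum in $\Lambda_q$. For positive $C_1,\dots,C_q$ and $C_{q+1}=T$, put
\[
x_1=\Delta(p^*)C_1,\qquad x_i=Z(p^*)\,C_i/\sqrt{C_{i-1}}\quad(2\le i\le q+1).
\]
The weights $w_i$ sum to one and satisfy $w_{i+1}=2w_i$. So $C_1,\dots,C_q$ cancel in the weighted geometric mean, and
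\begin{equation}
\label{eq:amgm}
\sum_ix_i\ge\prod_i(x_i/w_i)^{w_i}=\Lambda_qT^a .
\end{equation}

\emph{Achievability.} Solve $x_i=w_i\Lambda_qT^a$ for $i=1,\dots,q$ in turn. The identity in \eqref{eq:amgm} shows that the same equation then holds for $i=q+1$. The solution has
\begin{equation}
\label{eq:grid}
C_i=\Theta\big(T^{a(2-2^{1-i})}\big),
\end{equation}
and we round it to integers. Every block $i\ge2$ has $\beta\to1$ and $s\sim C_i/\sqrt{C_{i-1}}$. With the rates above, Lemma~\ref{lem:ach} and \eqref{eq:decomp} give
\[
\frac{\RRR}{\Lambda_qT^a}=w_1\frac{\Delta(p)}{\Delta(p^*)}+(1-w_1)\frac{Z(p)}{Z(p^*)}+o(1).
\]
The main term is concave in $p$ and equals one at $p^*$. Its derivative at $p^*$ equals that of $w_1\ln\Delta+(1-w_1)\ln Z$, which is maximized over $I$ at $p^*$. Hence its maximum over $I$ is one.

\emph{Converse.} It suffices to consider a subsequence with $\sup_I\RRR=O(T^a)$. Then \eqref{eq:rec} holds with $Y=O(T^a)$. This forces $M=q+1$ for large $T$, because otherwise $T\le Y^{2-2^{1-q}}=o(T)$. Iterating \eqref{eq:rec} forwards from $C_0=0$ and backwards from $C_{q+1}=T$ gives \eqref{eq:grid}.

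Fix an interval $J$ containing $p^*$ but not $p_-$. Every block $i\ge2$ has $m,n\to\infty$, $\beta\to1$ and $\bar u_i\ge v$. Since $G_1$ is increasing, Lemma~\ref{lem:conv}(b) gives
\[
\bar\ell_i\ge(f(\epsilon)-o(1))\,C_i/\sqrt{C_{i-1}} .
\]
The number $k_1$ is deterministic. Reliability at $p_-$ and \eqref{eq:approx} force $k_1\le T_1p_-+O(\sqrt{T_1})$. On $J$ we therefore have $u_1\to1$ and $\ell_1\ge C_1(\Delta(p)-o(1))$.

Now use $\sup_I\RRR\ge\bar\RRR\min_J\sigma$ and \eqref{eq:decomp}. For any $\eta>0$, a short enough $J$ gives $\sup_I\RRR\ge(1-\eta-o(1))\sum_ix_i$. Inequality \eqref{eq:amgm} completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:repair}}

Let $m=\lfloor p_-T/2\rfloor$ and $n=T-m$. Send the first $m$ message bits uncoded, and query the number $X$ that arrived. Let $k$ be given by the backoff rule with $z=Q^{-1}(\epsilon)$. Put $d=\max\{\lceil k\rceil,m-X\}$, and let the message length be $L=X+d\ge m$. The receiver knows $L$, and exactly $d$ of the $L$ bits are still unknown to it.

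In the remaining $n$ uses, send the product of the message with an $L\times n$ binary matrix. The receiver subtracts the bits it knows. It decodes if the submatrix formed by the $d$ unknown rows and the $S$ unerased columns has rank $d$, and declares an error otherwise.

For a uniform matrix, this submatrix is uniform. Given $X$ and $S$, the pair of erasure patterns is uniform, whatever $p$ is. The averaging argument of Appendix~\ref{app:codes} therefore gives one matrix for each value of $X$, not depending on $p$, whose conditional success probability satisfies \eqref{eq:code} with $d$ in place of $k$.

Since $np-m(1-p)\ge cT$ for large $T$, we have $d=\lceil k\rceil$ with probability tending to one. The proof of Lemma~\ref{lem:ach} then shows that $\eeff\to\epsilon$. Finally, $L=\max\{X+\lceil k\rceil,m\}$ and $m\le Tp$, so
\[
\EE|Tp-L|\le\EE|mp-X|+\EE|np-k|+1=O(\sqrt T).
\]
Thus $\NNN=Tp(1-\eeff)+O(\sqrt T)$, and \eqref{eq:oracle} gives $\RRR=O(\sqrt T)$. \hfill$\blacksquare$

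\end{document}
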